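# Certifying Reliability from Winning Bids in Energy Demand Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DR-VCG mechanism of Meir, Ma and Robu, consumers bid on penalty contracts, and the sum of the winning bids bounds the probability that a reduction target $M$ is missed. We ask how close such a bound can come to the true probability when reductions are independent and any bounded individual penalties may be used.

We determine the optimal trade-off, in the worst case over populations of any size. Fix a safety margin $1<\gamma\le2$. If the consumers miss $\gamma M$ with probability below $c_\gamma\varepsilon^{3-\gamma}$, then under suitable contracts their sum of bids certifies that they miss $M$ with probability at most $\varepsilon$. No contracts achieve a smaller exponent. One finite menu, run through DR-VCG, attains this guarantee up to a factor that tends to 1 as the menu is refined and penalties become large relative to effort costs. If the grid uses the list of winning bids instead of their sum, the optimal exponent as $\varepsilon\to0$ is $2\gamma/(3\gamma-2)$. In both cases, losing only a constant factor in probability requires a margin of 2.

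## 1 Introduction

A power company that relies on demand response must decide, before the event, whether it can leave its standby generators off. It does not observe how well consumers prepare or how often their plans fail. It does observe what they ask to be paid for accepting a penalty, and a consumer who expects to fail will ask for more. Bids are therefore evidence of reliability, and the strength of this evidence depends on the contracts.

**The DR-VCG mechanism.** Meir, Ma and Robu [2017] let risk-neutral consumers bid on a menu of contracts, select a set $S$ of contracts with minimal sum of bids $SB(S)$, and apply VCG prices. They prove that if every broken commitment costs a fixed penalty $f$, then the target is missed with probability at most $SB(S)/f$. They give a similar bound for Cliff contracts, suggest procuring a safety margin above the target, and leave the choice of good contracts open.

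These bounds are tight for correlated consumers, but they give no credit for independence. They can be stuck at $1/2$ while the true failure probability tends to zero (Example 1). This raises a question: *how reliable must independent consumers be before their bids can prove that they are reliable?*

**Contribution.** Suppose that the grid wants to certify failure probability $\varepsilon$ for target $M$, and that the consumers actually miss $\gamma M$ with probability about $\varepsilon^\kappa$. For independent reductions and $1<\gamma\le2$, we find the critical exponent $\kappa$, optimized over all contracts.

- For guarantees that use only the signed contracts and the **sum** of the winning bids, it satisfies $\gamma+\kappa=3$. Our bounds match up to a factor depending only on $\gamma$ (Theorem 4).
- For guarantees that use only the signed contracts and the **list** of winning bids, it satisfies $1/\gamma+1/\kappa=3/2$, asymptotically as $\varepsilon\to0$ (Theorem 5).

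The first trade-off is attained by *Ramp contracts*, whose penalty is exponential for small shortfalls and linear for large ones. DR-VCG can offer them without knowing the types, and it remains truthful. Effort costs $W$ and a menu precision $\eta$ weaken the guarantee by a factor $e^{2\eta+W/f}$, where $f$ scales the penalties (Theorem 3).

| Exponent $\kappa$ needed | $\gamma=1.1$ | $\gamma=4/3$ | $\gamma=3/2$ | $\gamma=2$ |
|---|---|---|---|---|
| Any bound of the form $SB/f$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| Chernoff bound (at least) | 10 | 3 | 2 | 1 |
| Best use of the sum of bids | 1.9 | 5/3 | 3/2 | 1 |
| Best use of the list of bids | 22/13 | 4/3 | 6/5 | 1 |

Proofs that are only sketched in the text are given in full in Appendix A.

**Related Work.** Porter et al. [2008] have agents report their failure probabilities, and Singhal, Mitridati and Romao [2026] have producers report forecast distributions. Ma et al. [2016] and Ma, Parkes and Robu [2017] obtain reliable demand response from agents who either respond or fail. Here distributions are arbitrary, and a guarantee may use at most one number per consumer.

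Moucer, Taylor and Bach [2024] bound tail probabilities of independent variables with prescribed generalized moments. We instead choose the moment functions, one per variable, and determine the loss that no choice avoids. Exponential moments are the standard choice [Nemirovski and Shapiro, 2006], but the resulting Chernoff bound has a suboptimal exponent for every $1<\gamma<2$ (Example 2).

Several of our tools are borrowed. Treating rare individual deviations apart from the exponential bound goes back to Fuk and Nagaev [1971]. The Ramp shape is the convex conjugate of the regularizer in the KL-regularized CVaR of Levy et al. [2020], and the commitment acts like the shift in an optimized certainty equivalent [Ben-Tal and Teboulle, 2007]. We also use the conditioning argument of Csiszár [1984], size-bias coupling [Goldstein and Rinott, 1996], and Cramér's exponential tilting. To our knowledge, the two trade-offs are new.

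## 2 Model

There is a set $N$ of $n$ risk-neutral agents, a target $M>0$ and a risk level $\varepsilon\in(0,1)$. We write $K=\ln(1/\varepsilon)$.

The *type* of an agent is a finite set of effort levels $(c,p)$. By investing $c\ge0$, she obtains a random reduction $X_i\ge0$ with distribution $p$. A *plan* picks one level for each agent. Throughout the paper, reductions are independent given the plan.

### 2.1 Contracts

A contract $j$ consists of a commitment $\ell$ and a bounded measurable penalty $F:[0,\infty)\to\mathbb R$ on the agent's own reduction. Negative penalties are bonuses. Allowing them does not affect what can be certified, since adding a constant to $F$ just shifts the bid.

The truthful bid of agent $i$ is $B_{ij}=\min_{(c,p)}\big(c+E_pF(X_i)\big)$, and if she gets the contract she chooses a minimizing level. In particular, her bid is at least her expected penalty. A set $S$ gives each agent at most one contract, and we write $(\ell_i,F_i)$ and $B_i$ for the contract and bid of $i\in S$. Let $SB(S)=\sum_{i\in S}B_i$, and let $\overline P(S,M)$ be the probability that these agents reduce less than $M$ in total.

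**Ramp contracts.** Define the increasing convex function

$$\psi(h)=\begin{cases}e^h,&h\le K,\\ e^K(1+h-K),&h\ge K.\end{cases}$$

The *Ramp contract* $(\ell,f,\theta)$, with $\ell\ge0$ and $f,\theta>0$, has the penalty

$$F(x)=\begin{cases}f\cdot\big(\psi(\theta(\ell-x))-1\big),&x<M,\\ -f,&x\ge M.\end{cases}$$

Thus the marginal penalty for a shortfall grows until it reaches $f\theta/\varepsilon$ per unit. Exceeding the commitment earns a bonus of at most $f$, and an agent who covers the whole target alone earns all of it. A set of Ramp contracts is *valid* if they share $f$ and $\theta$, and $\sum_i\ell_i\ge M+K/\theta$.

### 2.2 Certificates

We say that $S$ is *certified by the sum of bids* if

$$\Pr\Big[\sum_{i\in S}Y_i<M\Big]\le\varepsilon$$

for all independent $Y_i\ge0$ with $\sum_iEF_i(Y_i)\le SB(S)$. It is *certified by the list of bids* if the same inequality holds for all independent $Y_i\ge0$ with $EF_i(Y_i)\le B_i$ for every $i$.

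The grid cannot rule out any such $Y$. Agents with these reductions, whose effort costs make up the differences, would submit the same sum or list. The definitions therefore cover every bound that is computed from $S$ and the sum or list of its bids and holds for all types. They do not cover inferences from losing bids, or from the fact that $S$ was optimal.

A *population* $X$ is a finite list of independent nonnegative random variables, viewed as agents with one costless effort level each. It is *sum-certifiable* if some $S$, possibly tailored to $X$, is certified by the sum of its truthful bids. Define

$$\delta_{\rm sum}(\gamma,\varepsilon)=\inf\Big\{\Pr\Big[\sum_iX_i<\gamma M\Big]: X\text{ is not sum-certifiable}\Big\},$$

and define *list-certifiable* and $\delta_{\rm list}$ in the same way. Every population that misses $\gamma M$ with probability below the threshold can be certified.

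Clearly $\delta_{\rm sum}\le\delta_{\rm list}$. Both are nondecreasing in $\gamma$, and by scaling neither depends on $M$. We may assume that $S$ includes every agent, since adding an agent with zero penalty preserves a certificate.

**Example 1 (Linear bounds).** Suppose that for some $S$, the bound $\overline P(S,M)\le SB(S)/f$ holds for all types. Applying it to deterministic costless agents gives $\sum_iF_i(0)\ge f$ and $\sum_iF_i(M)\ge0$. Now let each agent reduce $0$ or $M$ with equal probability. Then $SB(S)/f\ge1/2$, although the probability that the population misses $\gamma M$ tends to zero as $n$ grows.

**Example 2 (The Chernoff bound).** Let $M=1$, $1<\gamma<2$ and $\gamma-1<x<1$. Agent 1 reduces $0$ with probability $\delta$ and $x$ otherwise. Agent 2 always reduces $\gamma-x$, so together they miss $\gamma$ with probability $\delta$. With $w=(\gamma-1)/x$, every $\theta\ge0$ gives

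$$Ee^{\theta(1-X_1-X_2)}=\delta e^{\theta(1-\gamma+x)}+(1-\delta)e^{\theta(1-\gamma)}\ge\delta^w(1-\delta)^{1-w},$$

since a sum of two positive terms exceeds their weighted geometric mean. Letting $x\to1$ shows that the Chernoff bound needs an exponent of at least $1/(\gamma-1)$, which is larger than $3-\gamma$.

## 3 Analysis

We first show that low bids on Ramp contracts imply reliability.

**Proposition 1.** *For Ramp contracts with common $f$ and $\theta$, and any independent $Y_i\ge0$,*

$$\Pr\Big[\sum_iY_i<M\Big]\le\max\Big\{\varepsilon,\ \exp\Big(\frac1f\sum_iEF_i(Y_i)-\theta\Big(\sum_i\ell_i-M\Big)\Big)\Big\}.$$

*In particular, a valid set with $SB(S)\le0$ is certified by the sum of bids.*

*Proof.* Let $A$ be the event on the left, and suppose that $P=\Pr[A]\ge\varepsilon$. Put $u_i=\Pr[A\mid Y_i]/P$. Then $Eu_i=1$ and $0\le u_i\le e^K$, and $u_i=0$ when $Y_i\ge M$.

For $0<u\le e^K$, the tangent to $\psi$ at $\ln u$ gives $\psi(h)\ge uh+u-u\ln u$. This also holds for $u=0$. Hence, whether or not $Y_i<M$,

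$$F_i(Y_i)/f\ge u_i\theta(\ell_i-Y_i)+u_i-1-u_i\ln u_i.$$

Take expectations and sum over $i$. We have $\sum_iE[u_iY_i]=E[\sum_iY_i\mid A]\le M$. By Jensen's inequality and independence,

$$\sum_iE[u_i\ln u_i]=E\Big[\ln\prod_iu_i\ \Big|\ A\Big]\le\ln\frac{E\prod_iu_i}{P}=\ln\frac1P.$$

Thus $\frac1f\sum_iEF_i(Y_i)\ge\theta(\sum_i\ell_i-M)+\ln P$. ∎

Conversely, sufficiently reliable agents can afford to bid low. For $1<\gamma\le2$, let

$$\delta_0(\gamma,\varepsilon)=\frac{(\gamma-1)\varepsilon}{12}\Big(\frac{(\gamma-1)^3\varepsilon}{48}\Big)^{2-\gamma}\ \ge\ \frac{(\gamma-1)^4}{576}\,\varepsilon^{3-\gamma}.$$

**Theorem 2.** *Let $1<\gamma\le2$ and $f>0$. If independent $X_i\ge0$ satisfy $\Pr[\sum_iX_i<\gamma M]<\delta_0(\gamma,\varepsilon)$, then there is a valid set of Ramp contracts with $\theta M\le2K/(\gamma-1)$ and $EF_i(X_i)\le0$ for every $i$.*

*Proof sketch.* If no such contracts exist, we can tilt the distributions so that the mean total is below $\gamma M$, while controlling the likelihood ratio. The difficult case is when the tilted total often crosses $\gamma M$ through a change in one agent's outcome. Because the penalty is eventually linear, that agent contributes a factor of only about $1/\varepsilon$ to the likelihood ratio. Because her change is less than $M$, only a fraction $2-\gamma$ of it lies below the target. The extra loss is therefore about $\varepsilon^{2-\gamma}$. See Appendix A.1. ∎

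### 3.1 Incentives and complexity

The grid does not need to know the types in order to find these contracts. Fix $1<\gamma\le2$, $f>0$ and $0<\eta\le1$. Let the menu $J$ contain all Ramp contracts $(\ell,f,\theta)$ such that

- $\theta M$ is a positive multiple of $\eta$, and at most $2K/(\gamma-1)+\eta$;
- $\theta\ell$ is a multiple of $\eta/n$, and at most $K+\theta M$.

Call $S$ *admissible* if its contracts share $\theta$ and $\theta(\sum_i\ell_i-M)\ge K-2\eta$. DR-VCG selects an admissible set $S^*$ with minimal sum of bids $SB^*$. It pays each winner the minimal sum attainable without her, minus the bids of the other winners.

**Theorem 3.** *For $n\ge2$ agents with independent reductions:*

1. *The mechanism is truthful and individually rational. Its menu size and number of arithmetic operations are polynomial in $n$, $K$, $1/\eta$ and $1/(\gamma-1)$.*
2. *For all types, $\overline P(S^*,M)\le\varepsilon\cdot\max\{1,e^{2\eta+SB^*/f}\}$.*
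3. *If some plan with total investment $W$ misses $\gamma M$ with probability below $\delta_0(\gamma,\varepsilon)$, then $SB^*\le W$, and hence $\overline P(S^*,M)\le\varepsilon e^{2\eta+W/f}$.*

*Proof.* Any single agent can form an admissible set, so payments are finite. The utility of an agent is the minimal sum without her, minus her true cost and the others' bids in the selected set. Truthful bidding maximizes this quantity and makes it nonnegative. For each $\theta$, selection is a multiple-choice knapsack problem with polynomially bounded integer weights $n\theta\ell/\eta$. It is solved by dynamic programming, as in Meir et al. [2017].

Part 2 follows from Proposition 1, since bids are at least expected penalties.

For part 3, apply Theorem 2 to the plan, and put $\lambda_i=\min\{\theta\ell_i,K+\theta M\}$. Then $\sum_i\lambda_i-\theta M\ge K$. Round $\theta M$ up and each $\lambda_i$ down to the menu. This lowers $\sum_i\lambda_i-\theta M$ by at most $2\eta$, so the resulting set is admissible. Neither step increases a penalty, since penalties are increasing in $\lambda_i-\theta x$. Each agent could follow the plan, so her bid is at most her investment in it. ∎

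## 4 Reliability and Safety Margins

No other contracts have a better exponent, even if they are tailored to the population.

**Theorem 4.** *For all $\varepsilon\in(0,1)$ and $1\le\gamma<2$,*

$$\frac{(\gamma-1)^4}{576}\,\varepsilon^{3-\gamma}\ \le\ \delta_{\rm sum}(\gamma,\varepsilon)\ \le\ (\gamma-1)\,\varepsilon^{3-\gamma}.$$

*For $\gamma\ge2$, we have $\varepsilon/12\le\delta_{\rm sum}\le\delta_{\rm list}\le\varepsilon$.*

*Proof.* The lower bounds follow from Proposition 1, Theorem 2 and monotonicity in $\gamma$. A single agent who reduces $0$ with probability just above $\varepsilon$, and $\gamma M$ otherwise, shows that $\delta_{\rm list}\le\varepsilon$.

For the remaining bound let $M=1$. Fix $\rho\in(\varepsilon,1)$, $w\in(\gamma-1,1)$, and $x<1$ with $(1+w)x>\gamma$. Consider one large agent and $n$ small agents, in two populations.

- In $Y$, the large agent reduces $0$ with probability $\rho$ and $x$ otherwise. Each small agent always reduces $x/n$.
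- In $Y'$, the large agent always reduces $x$. Each small agent reduces $0$ with probability $\rho^{1/n}$ and $2$ otherwise.

Both miss the target with probability at least $\rho>\varepsilon$. In the population $X$, each agent independently behaves as in $Y$ with probability $w$, and as in $Y'$ otherwise. For any contracts, the sum of bids of $X$ is

$$w\sum_iEF_i(Y_i)+(1-w)\sum_iEF_i(Y_i').$$

One of the two sums is at most this average, so $X$ is not sum-certifiable.

There are two ways for $X$ to miss $\gamma$. If the large agent reduces $x$, the small agents must reduce less than $\gamma-x<wx$. By the law of large numbers, this has probability $o(1)$ as $n\to\infty$. Otherwise the large agent reduces $0$ and no small agent reduces $2$, which has probability

$$w\rho\,\big(1-(1-w)(1-\rho^{1/n})\big)^n\ \longrightarrow\ w\rho^{2-w}.$$

Thus $\delta_{\rm sum}\le w\rho^{2-w}$. Now let $w\downarrow\gamma-1$ and $\rho\downarrow\varepsilon$. ∎

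In particular $\delta_{\rm sum}(1,\varepsilon)=0$. Without a safety margin, there are arbitrarily reliable populations that no sum of bids can certify.

## 5 Sum of Bids vs. List of Bids

The grid sees each winning bid, so it could test different agents for different weaknesses. This improves the exponent for every $1<\gamma<2$. However, the exponent still tends to 2 as $\gamma\downarrow1$, and it still reaches 1 only at $\gamma=2$.

**Theorem 5.** *For every fixed $1<\gamma\le2$, as $\varepsilon\to0$,*

$$\delta_{\rm list}(\gamma,\varepsilon)=\varepsilon^{\frac{2\gamma}{3\gamma-2}+o(1)}.$$

The case $\gamma=2$ is part of Theorem 4. The other cases follow from the next two propositions.

**Proposition 6.** *If $1<\gamma<2$, $\kappa\ge1$ and $1/\gamma+1/\kappa>3/2$, then $\delta_{\rm list}(\gamma,\varepsilon)\le\varepsilon^\kappa$ for all $\varepsilon\in(0,1)$.*

*Proof.* Let $M=1$. Choose $\gamma'>\gamma$ and $s$ with $1-1/\kappa<s<1/\gamma'-1/2$, so that $0<s<1/2$. A large agent reduces $0$ with probability $\varepsilon^{\kappa/2}$, and $\gamma'/2$ otherwise. Each of $n$ small agents is independently *steady* or *erratic* with equal probability. A steady agent reduces $\gamma'/n$. An erratic agent reduces $0$ with probability $\varepsilon^{\kappa/n}$, and $2$ otherwise.

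More generally, suppose that the average probability of being steady tends to $z$ as $n\to\infty$. Then the total of the steady agents tends to $z\gamma'$ in probability, and the probability that no erratic agent reduces $2$ tends to $\varepsilon^{\kappa(1-z)}$. Taking $z=1/2$, our population misses $\gamma$ with probability at most $\varepsilon^{\kappa/2}\varepsilon^{\kappa/2}+o(1)$.

Fix any contracts. The bid of a small agent is the average of her expected penalties when steady and when erratic. So we can make her always steady, or else always erratic, without her expected penalty exceeding her bid. At least one of the following cases therefore occurs.

- At least $(1-2s)n$ agents can be made erratic. Changing $\lfloor(1-2s)n\rfloor$ of them gives $z=s$. Since $\gamma'/2+s\gamma'<1$, the target is missed with probability at least $\varepsilon^{\kappa(1-s)}-o(1)$.
- At least $2sn$ agents can be made steady. Changing $\lfloor2sn\rfloor$ of them gives $z=1/2+s$, and $z\gamma'<1$. Counting only outcomes in which the large agent reduces $0$, the target is missed with probability at least $\varepsilon^{\kappa/2}\varepsilon^{\kappa(1/2-s)}-o(1)$.

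Both limits equal $\varepsilon^{\kappa(1-s)}>\varepsilon$, and the error terms do not depend on the contracts. Hence for large $n$ the population is not list-certifiable. ∎

**Proposition 7.** *If $1<\gamma\le2$, $\kappa>1$ and $1/\gamma+1/\kappa<3/2$, then $\delta_{\rm list}(\gamma,\varepsilon)\ge\varepsilon^\kappa$ for all $\varepsilon$ below a positive threshold depending only on $\gamma$ and $\kappa$.*

*Proof sketch.* Unless the Chernoff bound already suffices, only a bounded number of agents are large. A staircase penalty bounds the distribution function of each of them, on a grid, up to a constant factor. We split the small agents into two groups and give each group an exponential penalty with its own rate. A lemma about convex sets in the plane shows that two rates are always enough. See Appendices A.2 and A.3. ∎

## 6 Discussion

For independent consumers, the sum of bids can support a much stronger guarantee than a linear bound, and DR-VCG can provide it. The remaining loss is unavoidable for certificates based on the sum, and the list of winning bids removes only part of it. The sum also has a robustness advantage: its certificate stays valid whenever the total bid covers the total expected penalty, for example when an aggregator moves amounts between its members' bids.

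Our results concern reliability and do not bound the grid's expense. Penalties in the menu can be as large as about $f(1+\theta M)/\varepsilon$, so risk neutrality matters. The contracts in Proposition 7 are tailored to the population, and we do not give an auction that finds them. It is also open whether the $o(1)$ in Theorem 5 can be replaced by a constant factor, and what the right dependence on $\gamma-1$ is in Theorem 4.

## A Proofs

Throughout the appendix $M=1$, and $E[V;A]$ denotes $E[V\mathbf 1_A]$.

### A.1 Proof of Theorem 2

Write $a=\gamma-1$, $Z=\sum_iX_i$ and $\delta=\Pr[Z<\gamma]$. If some $X_i\ge1$ almost surely, take $\theta=K$, and give that agent commitment $2$ and all others commitment $0$. So assume that $\Pr[X_i<1]>0$ for every $i$.

**Candidate contracts.** Put $H=K+\ln(1/a)$ and $\phi(h)=h-(1-a)(h-H)^+$. Then

$$\psi(h)\le e^{\phi(h)}\le e^h.$$

The first inequality is clear for $h\le H$. For $h>H$, the derivative of $e^\phi$ is at least $ae^H=e^K$, which is the derivative of $\psi$.

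For $\theta\ge0$, let $\lambda_i=\lambda_i(\theta)$ solve

$$E\big[e^{\phi(h_i)};X_i<1\big]=1,\qquad\text{where }h_i=\lambda_i-\theta X_i.\tag{1}$$

The left side is continuous, strictly increasing and unbounded in $\lambda_i$, and it is at most 1 at $\lambda_i=0$. So there is a unique solution, and it is nonnegative. It is 1-Lipschitz in $\theta$, because only values $0\le X_i<1$ enter (1).

For $\theta>0$, the commitments $\ell_i=\lambda_i/\theta$ give $EF_i(X_i)\le0$. They are valid if $\sum_i\lambda_i\ge K+\theta$. Suppose that this fails for all $\theta\in(0,2K/a]$. We will show that $\delta\ge\delta_0$. By continuity, $\sum_i\lambda_i\le K+\theta$ on all of $[0,2K/a]$.

**Tilting.** Let $L=\sum_i\phi(h_i)$, and let $Q$ have density $e^L\mathbf 1[\text{all }X_i<1]$. By (1), $Q$ is a product probability measure. For every event $A$,

$$\Pr[A]\ge E_Q[e^{-L};A].\tag{2}$$

Moreover,

$$L\le K+\theta(1-Z)-(1-a)\sum_i(h_i-H)^+.\tag{3}$$

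The mean $m(\theta)=E_QZ$ is continuous in $\theta$. By (2) and Jensen's inequality, $E_QL\ge0$. So (3) gives $\theta(m(\theta)-1)\le K$, and hence $m(2K/a)\le1+a/2$.

If also $m(0)\le1+a/2$, take $\theta=0$. Then $L\le K$, and $Q(Z<\gamma)\ge a/4$ by Markov's inequality. Thus $\delta\ge a\varepsilon/4\ge\delta_0$.

Otherwise, fix $\theta\in(0,2K/a]$ with $m=m(\theta)=1+a/2$, and put

$$\tau=E_Q[Z-m;Z\ge\gamma]=E_Q[m-Z;Z<\gamma].$$

**Case 1: $\tau\le a/4$.** Then $Q(Z\ge\gamma)\le\tau/(\gamma-m)\le1/2$, so $E_Q[Z\mid Z<\gamma]\ge m-2\tau\ge1$. By (3), $E_Q[L\mid Z<\gamma]\le K$. Now (2) and Jensen's inequality give $\delta\ge\varepsilon/2\ge\delta_0$.

**Case 2: $\tau>a/4$.** Under $Q$, let $X'$ be an independent copy of $X$. Put $Z_i=Z-X_i+X_i'$, $h_i'=\lambda_i-\theta X_i'$ and $C_i=\{Z<\gamma\le Z_i\}$. Exchanging $X_i$ and $X_i'$ shows that $E_Q[Z;Z\ge\gamma]=\sum_iE_Q[X_i';Z_i\ge\gamma]$. By independence, $mQ(Z\ge\gamma)=\sum_iE_Q[X_i';Z\ge\gamma]$. Subtracting,

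$$a/4<\tau\le\sum_iE_Q[X_i';C_i].\tag{4}$$

On $C_i$, the difference $\Delta=X_i'-X_i$ is less than 1, so $1-Z\le\Delta-a\le(1-a)\Delta$. Also $\theta\Delta=h_i-h_i'$. Writing $\mu_i=\min\{\lambda_i,H\}$, we get from (3) that on $C_i$,

$$L\le K+(1-a)\big(\min\{h_i,H\}-h_i'\big)\le K+(1-a)(\mu_i-h_i').\tag{5}$$

Let $T=\ln(48/a^2)$ and $D_i=\{\mu_i-h_i'>H+T\}$. To bound $Q(D_i)$, put $\pi_i=\Pr[X_i<1,\ h_i<-T]$. By (1), $1\le e^{\lambda_i}(1-\pi_i)+e^{-T}\pi_i$. Since $e^{-T}\le1/2$ and $\lambda_i\ge0$, this gives $\pi_i\le2(1-e^{-\lambda_i})$. The $i$th marginal of $Q$ has density at most $e^{h_i}$, and $\mu_i\le H$, so

$$Q(D_i)\le e^{\mu_i-H-T}\pi_i\le2e^{-T}e^{\mu_i-H}(1-e^{-\lambda_i})\le2e^{-T}\lambda_i/H.$$

The last step is immediate if $\lambda_i\ge H$. Otherwise it follows from the convexity bound $e^{\lambda_i}-1\le(e^H-1)\lambda_i/H$. Since $H\ge K$ and $\sum_i\lambda_i\le K+\theta\le3K/a$, we obtain $\sum_iQ(D_i)\le6e^{-T}/a=a/8$.

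Finally, let $G=\{Z<\gamma,\ L\le K+(1-a)(H+T)\}$. This event is independent of $X'$, and $C_i\subseteq G\cup D_i$ by (5). As $X_i'<1$, inequality (4) gives $a/4<mQ(G)+a/8$. Since $m\le3/2$, we have $Q(G)>a/12$. By (2),

$$\delta\ge\frac a{12}\,e^{-K-(1-a)(H+T)}=\frac{a\varepsilon}{12}\Big(\frac{a^3\varepsilon}{48}\Big)^{1-a}=\delta_0.\qquad∎$$

### A.2 Two rates suffice

For $t>0$ and $z=(x,y)$, write $\langle t,z\rangle=tx+y$. Inequalities between points are coordinatewise. Let $C$ be the closed region above a strictly convex, strictly decreasing, differentiable curve in the positive quadrant. Assume that the curve is unbounded at both ends and takes every negative slope. Put $\Lambda(t)=\min_{z\in C}\langle t,z\rangle$.

**Lemma 8.** *Let $a,b,A,B>0$ satisfy $a/A+b/B=1/2$, and let $v=(a,b)$. There are $t_1,t_2>0$ and $\alpha_1,\alpha_2\ge0$ with $\alpha_1+\alpha_2=1$ such that the following holds. If $z_1,z_2\ge0$ satisfy $\langle t_j,z_j\rangle\ge\alpha_j\Lambda(t_j)$ for $j=1,2$, and $u=z_1+z_2+v\le(A,B)$, then $u\in C$.*

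*Proof.* Rescale the axes so that $A=B=1$ and $a+b=1/2$. Then $u$ lies in $R=[a,1]\times[b,1]$. If $v\in C$, any choice works. If $(1,1)-v\notin C$, take $\alpha_1=1$ and $t_1$ with $\langle t_1,(1,1)-v\rangle<\Lambda(t_1)$. Then no $u$ satisfies the hypotheses.

Otherwise the curve crosses $R$ in an arc, from an upper left endpoint $P_1$ to a lower right endpoint $P_2$. We use two facts.

(i) If $u\in R\setminus C$, then the segment from $u$ to $(1,1)$ meets the arc at a point $u'$ with $\langle t,u\rangle<\langle t,u'\rangle$ for all $t>0$.

(ii) By convexity, the maximum of $\langle t,\cdot\rangle$ on any subarc is attained at an endpoint.

**One rate.** Consider, for $j=1,2$, the condition

$$\langle t,P_j\rangle\le\Lambda(t)+\langle t,v\rangle.\tag{6}$$

If some $t$ satisfies both conditions, take $t_1=t$ and $\alpha_1=1$. Then $\langle t,u\rangle\ge\Lambda(t)+\langle t,v\rangle$, and (i) and (ii) give $u\in C$.

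**Two rates.** Suppose that no $t$ satisfies both. Condition $j$ defines a closed set of rates, and it holds when $-t$ is the slope at $P_j$. By connectedness, both conditions fail for some $t$ strictly between these two rates. Let $O=(x,y)$ be the point of the arc with slope $-t$, so that $\Lambda(t)=\langle t,O\rangle$.

Let $d_1>0$ be the horizontal distance from $P_1$ to $O$, and let $d_2>0$ be the vertical distance from $O$ to $P_2$. Put $\xi=x-a\ge d_1$ and $\nu=y-b\ge d_2$. Since $P_1,P_2\le(1,1)$, the failure of (6) gives

$$t(a+d_1)<1-y-b=2a-\nu,\qquad b+d_2<t(1-x-a)=t(2b-\xi).$$

Hence

$$(a+d_1)(b+d_2)<(2a-\nu)(2b-\xi),\tag{7}$$

and all four factors are positive.

Let $-t_1$ and $-t_2$ be the slopes of the chords $P_1O$ and $OP_2$, so that $t_1>t_2$. Put $p=\Lambda(t_1)/t_1$ and $q=\Lambda(t_2)$. We claim that

$$(a+d_1)(p-\xi)\ge\nu(2a-\nu),\qquad(b+d_2)(q-\nu)\ge\xi(2b-\xi).\tag{8}$$

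The two inequalities are exchanged by swapping the axes, so we prove the first. The point with slope $-t_1$ lies between $P_1$ and $O$, and hence is at least $(x-d_1,y)$. Also $t_1\le(1-y)/d_1$. Therefore $p\ge x-d_1+d_1y/(1-y)$. With $s=1/2-y=a-\nu$, this reads

$$p-\xi\ge a-rd_1,\qquad\text{where }r=\frac{2s}{1/2+s}<1.$$

It suffices to show that $(a+d_1)(a-rd_1)\ge(a+s)(a-s)$. There are three cases.

- If $s\le0$, then $r\le0$, and the left side is at least $a^2$.
- If $d_1\le s$, the left side is at least $a^2-d_1^2\ge a^2-s^2$.
- If $0<s<d_1$, then (7) gives $(a+d_1)b<(a+s)(2b-d_1)$. So $d_1(a+b+s)<2b(a+s)\le(a+b+s)^2/2$. Thus $2d_1<1/2+s$, which means $rd_1<s$. Each factor on the left now exceeds the corresponding positive factor on the right.

This proves (8). Together with (7) it gives $(p-\xi)(q-\nu)>\xi\nu$, that is, $\xi/p+\nu/q<1$.

Take $\alpha_1=\xi/p$ and $\alpha_2=1-\alpha_1$. The hypotheses give $\langle t_1,z_1\rangle\ge t_1\xi$ and $\langle t_2,z_2\rangle\ge\nu$. Since $t_1>t_2$ and $z_1,z_2\ge0$, also $\langle t_2,z_1\rangle\ge t_2\xi$ and $\langle t_1,z_2\rangle\ge\nu$. Hence $\langle t_j,u\rangle\ge\langle t_j,O\rangle$ for both $j$. By (ii), every point $u'$ of the arc has $\langle t_j,u'\rangle\le\langle t_j,O\rangle$ for some $j$. By (i), $u\in C$. ∎

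### A.3 Proof of Proposition 7

**Constants.** Since $(\gamma-1)/\gamma+(\kappa-1)/\kappa>1/2$, we can choose $a,b,\zeta>0$ with

$$a/\gamma+b/\kappa=1/2,\qquad1+a+3\zeta\le\gamma,\qquad1+b+3\zeta\le\kappa.$$

Put $t_0=2\kappa/\zeta$, and choose $\eta>0$ with $8\eta\le\zeta$ and $4t_0^2\eta\le\zeta^3/48$. Put $d=2/\eta+2$ and $k=\lceil2d/\zeta\rceil$. Let $\varepsilon$ be so small that $2/K\le t_0\eta$ and $\varepsilon^{\zeta/2}\le\min\{\zeta/12,k^{-2d}\}$.

Let $X$ be a population with $\Pr[\sum_iX_i<\gamma]\le\varepsilon^\kappa$. We show that it is list-certifiable. Commitments play no role in this, so we specify only penalties.

**Large and small agents.** Define $g_i(t)$ by $E\varepsilon^{tX_i}=\varepsilon^{g_i(t)}$. This function is continuous, concave and nondecreasing on $[0,\infty)$, smooth for $t>0$, and zero at $0$. In particular $g_i(t)\le\max\{1,t\}\,g_i(1)$.

If $\sum_ig_i(1)\ge2$, use $F_i(x)=\varepsilon^x$. Any $Y$ consistent with the bids has $\Pr[\sum_iY_i<1]\le\varepsilon^{-1}\prod_iE\varepsilon^{Y_i}\le\varepsilon$, and we are done.

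So assume $\sum_ig_i(1)<2$. Call $i$ *large* if $g_i(1)>\eta$, and *small* otherwise. There are fewer than $2/\eta$ large agents. Let $U$ be the total reduction of the small agents, and put

$$\Lambda_0(t)=\sum_{i\text{ small}}g_i(t),\qquad\Lambda(t)=\Lambda_0(t)+\eta\sqrt t,\qquad C=\{z:\langle t,z\rangle\ge\Lambda(t)\text{ for all }t>0\}.$$

The function $\Lambda$ is smooth with $\Lambda''<0$. So the boundary of $C$ is the curve $(\Lambda'(t),\Lambda(t)-t\Lambda'(t))$, which has slope $-t$. Its coordinates are at least $\eta/(2\sqrt t)$ and $\eta\sqrt t/2$. Thus $C$ and $\Lambda$ are as required in Appendix A.2.

**Step 1: a lower tail estimate.** We claim that

$$(x,y)\in C\ \text{ and }\ (x,y)\le(\gamma,\kappa)\quad\Longrightarrow\quad\Pr[U<x+\zeta]\ge\varepsilon^{y+\zeta}.\tag{9}$$

Let $\bar x=x+\zeta/2$. The function $\Lambda_0(t)-t\bar x$ is zero at $0$ and at most $y-t\zeta/2$. So it attains its maximum over $[0,\infty)$ at some $t\le t_0$. Let $Q$ be the product measure with density $\varepsilon^{tU-\Lambda_0(t)}$. The first-order condition gives $E_QU\le\bar x$ and $tE_QU=t\bar x$. By Markov's inequality, $Q(U<x+\zeta)\ge\zeta/6$.

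For a small agent, $E_Qe^{KtX_i}=e^{Kg_i(t)}$. On $w\ge0$, the quantity $w^2+2w$ is a concave function of $e^w$. Jensen's inequality therefore gives $E_Q(tX_i)^2\le g_i(t)(g_i(t)+2/K)$. Since $g_i(t)\le t_0\eta$ and $\Lambda_0(t)\le2t_0$,

$$\mathrm{Var}_Q(tU)\le4t_0^2\eta\le\zeta^3/48.$$

By Chebyshev's inequality, $Q(tU<t\bar x-\zeta/2)\le\zeta/12$. So with $Q$-probability at least $\zeta/12$, we have both $U<x+\zeta$ and $\Lambda_0(t)-tU\le y+\zeta/2$. Changing the measure back gives $\Pr[U<x+\zeta]\ge(\zeta/12)\varepsilon^{y+\zeta/2}$, which implies (9).

**Step 2: the contracts.** Take $t_j$ and $\alpha_j$ from Lemma 8, with $(A,B)=(\gamma,\kappa)$. We split the small agents into groups $G_1,G_2$ with

$$\sum_{i\in G_j}g_i(t_j)\ge\alpha_j\Lambda_0(t_j)-\eta(1+t_j)\ge\alpha_j\Lambda(t_j)-2\eta(1+t_j).\tag{10}$$

To find the split, maximize $\sum_i(1-\omega_i)g_i(t_2)$ over $\omega_i\in[0,1]$, subject to $\sum_i\omega_ig_i(t_1)\ge\alpha_1\Lambda_0(t_1)$. The choice $\omega_i\equiv\alpha_1$ shows that the optimum is at least $\alpha_2\Lambda_0(t_2)$. An optimal vertex has at most one fractional coordinate. Rounding it loses at most $\eta(1+t_j)$ in group $j$.

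Give each $i\in G_j$ the penalty $F_i(x)=\varepsilon^{t_jx}$. Give each large agent the penalty

$$F_i(x)=\sum_{r=1}^k\frac{\mathbf 1[x<r/k]}{\max\{\Pr[X_i<r/k],\ \varepsilon^2\}},$$

on which she bids at most $k$.

**Step 3: the certificate.** Suppose that independent $Y_i\ge0$ satisfy $EF_i(Y_i)\le EF_i(X_i)$ for all $i$, and yet $\Pr[\sum_iY_i<1]>\varepsilon$.

Regard each large agent and each of the two groups as a block. There are at most $d$ blocks. When the target is missed, round the total of each block to the next strictly larger multiple of $1/k$. There are at most $k^d$ possible results, so one of them has probability greater than $\varepsilon k^{-d}$. Denote its values by $w_i$ for the large agents and by $x_1,x_2$ for the groups. Define $y_j\ge0$ by $\varepsilon^{y_j}=\Pr[\sum_{i\in G_j}Y_i<x_j]$. By independence,

$$x_1+x_2+\sum_{i\text{ large}}w_i\le1+\zeta/2,\qquad\varepsilon^{y_1+y_2}\prod_{i\text{ large}}\Pr[Y_i<w_i]>\varepsilon k^{-d}.$$

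For a large agent, this implies $\Pr[Y_i<w_i]>\varepsilon k^{-d}>k\varepsilon^2$. Her bid gives $\Pr[Y_i<w_i]\le k\max\{\Pr[X_i<w_i],\varepsilon^2\}$. Hence $\Pr[X_i<w_i]\ge\Pr[Y_i<w_i]/k$, and so

$$\varepsilon^{y_1+y_2}\prod_{i\text{ large}}\Pr[X_i<w_i]\ge\varepsilon k^{-2d}\ge\varepsilon^{1+\zeta/2}.\tag{11}$$

In particular $y_1+y_2\le1+\zeta/2$.

For group $j$, the Chernoff bound and the bids give $t_jx_j+y_j\ge\sum_{i\in G_j}g_i(t_j)$. By (10), the points $z_j=(x_j+2\eta,y_j+2\eta)$ satisfy $\langle t_j,z_j\rangle\ge\alpha_j\Lambda(t_j)$. The point $(x,y)=z_1+z_2+(a,b)$ satisfies

$$x\le x_1+x_2+a+\zeta/2\le\gamma,\qquad y\le y_1+y_2+b+\zeta/2\le\kappa.$$

By Lemma 8 it lies in $C$.

Now consider the event that $U<x+\zeta$ and $X_i<w_i$ for all large $i$. On this event, $\sum_iX_i<1+a+2\zeta<\gamma$. By (9), (11) and independence, its probability is at least

$$\varepsilon^{y+\zeta}\prod_{i\text{ large}}\Pr[X_i<w_i]\ge\varepsilon^{1+b+2\zeta}>\varepsilon^\kappa.$$

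This contradicts the choice of $X$. ∎
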